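\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}_n}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\hl}{\hat\lambda_n}
\newcommand{\tl}{\tilde\lambda_n}

\title{Sharp oracle behaviour of the maximum marginal likelihood estimator for arbitrary families of priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the maximum marginal likelihood estimator of a hyper-parameter in nonparametric models with Gaussian or independent observations. Rousseau and Szab\'o located this estimator up to a diverging factor, under testing and entropy conditions. We show that it minimizes the Kullback--Leibler divergence from the truth to the marginal law of the data up to a factor $1+o(1)$, without tests or entropy bounds on the parameter space. For Gaussian models, and for likelihood ratios bounded from below, the result is a non-asymptotic oracle inequality, valid for arbitrary priors, with a remainder of optimal order. It has counterparts for the empirical and hierarchical Bayes posteriors. The proofs rest on a dimension-free concentration inequality for the logarithm of an arbitrary mixture of product likelihood ratios. We apply the results to regression and density estimation.
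\end{abstract}

\section{Introduction}

A prior on a large parameter space is usually specified only up to a hyper-parameter $\lambda$, such as a scale, a regularity or a truncation level. The empirical Bayes (EB) approach estimates $\lambda$ from the observations $\x$, most often by the maximum marginal likelihood estimator (MMLE)
\[
\hl\in\mathop{\rm argmax}_{\lambda\in\Lambda_n}\int_\Theta p_\theta^n(\x)\,d\Pi(\theta|\lambda).
\]
In nonparametric models the posterior depends strongly on $\lambda$, so one would like to know which value is selected.

For Gaussian priors in the white noise model this was studied by explicit computation in \cite{SVZ,KSVZ}. The general answer is due to Rousseau and Szab\'o \cite{RS}. They define $\eps_n(\lambda)$ by
\[
\Pi\big(\|\theta-\theta_0\|\le K\eps_n(\lambda)\,\big|\,\lambda\big)=e^{-n\eps_n(\lambda)^2},
\]
and take for $\eps_{n,0}$ essentially the smallest of these numbers, with a floor ensuring that $n\eps_{n,0}^2/\log n\to\infty$. Their main result, \cite[Theorem 2.1]{RS}, states that with probability tending to one
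\begin{equation}\label{RSset}
\hl\in\Lambda_0=\{\lambda\in\Lambda_n:\ \eps_n(\lambda)\le M_n\eps_{n,0}\},\qquad M_n\to\infty .
\end{equation}
For every $\lambda\notin\Lambda_0$ it requires a sieve, an entropy bound and exponentially powerful tests against perturbed likelihoods. This theory has since been applied to $p$-exponential priors \cite{AS} and adapted to nonlinear inverse problems \cite{GS}. Other general conditions for EB contraction rates are given in \cite{DRRS,ZG}. These general results all rely on tests, and determine orders of magnitude only.

More is known in parametric models. Following \cite{PRS}, Rizzelli, Rousseau and Petrone \cite{RRP} view the MMLE as a misspecified maximum likelihood estimator. They prove that it approaches the minimizers of
\begin{equation}\label{defD}
D_n(\lambda)=\KL\Big(P_0,\ \int P_\theta^n\,d\Pi(\theta|\lambda)\Big),
\end{equation}
where $P_0$ is the true law of $\x$. Their analysis allows a growing dimension, but it is based on the prior density at $\theta_0$. Minimization of \eqref{defD} has also been established for Gaussian marginals, with the divergence normalized by $n$ \cite{Bachoc}, and under an assumption of asymptotic normality of the predictive distributions \cite{SF}.

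In this paper we show that \eqref{defD} governs the MMLE for general nonparametric priors, with the exact constant. Writing $D_n^*=\inf_{\Lambda_n}D_n$, we prove for Gaussian and for independent observations that
\begin{equation}\label{goal}
D_n(\hl)/D_n^*\to1\quad\text{in probability.}
\end{equation}
For these models this improves \eqref{RSset} in three ways.
\begin{itemize}
\item The factor $M_n$ becomes $1+o(1)$. Under the conditions of \cite{RS}, our localization set is contained in $\Lambda_0$.
\item Tests and entropy bounds on $\Theta$ are not assumed. The result also holds in cases where \eqref{RSset} is false.
\item For Gaussian models and for likelihood ratios bounded from below, nothing is assumed on the individual priors, and the result holds for every $n$ with exponential probability bounds.
\end{itemize}
The framework of \cite{RS} also allows dependent data. In that generality \eqref{goal} is false (Remark \ref{rem:nec}), but all the sampling models of their applications are covered here.

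The main difficulty is to show that the log marginal likelihood concentrates around its mean when nothing is known about the posterior. Bounded difference inequalities give fluctuations of order $\sqrt n$, whereas $D_n(\lambda)$ is typically much smaller. We prove that the fluctuations are of order at most $\sqrt{D_n(\lambda)}$, whatever the prior. For Gaussian observations this follows quickly from a convexity theorem of W.-K.~Chen \cite{WKChen}, which is related to the inequality of \cite{PV}. The case of general product measures is our main technical contribution, and is new to our knowledge. The idea of perturbing along a filtration, and comparing the gain with the constraint that a density has mean one, comes from the work of Eldan and Lee \cite{EL} and Lehec \cite{Lehec} on Talagrand's convolution conjecture; see \cite{YChen,Shap} for the discrete cube. Those papers bound the probability that a mixture density is large. We need its fluctuations around a typical value which is exponentially small.

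Section \ref{sec:main} contains the general results. Section \ref{sec:appl} applies them to sequence priors and histograms. Proofs are given in Section \ref{sec:proofs} and in the appendix.

\subsection{Notations and setup}

We write $p_0^n$ and $E_0$ for the density and the expectation under $P_0$, and $o_P$, $O_P$ refer to $P_0$. All maps, including $\hl$, are assumed measurable. For $A\subset\Theta$ let
\[
m(\lambda;A)=\int_A\frac{p_\theta^n}{p_0^n}(\x)\,d\Pi(\theta|\lambda),\qquad L(\lambda;A)=-\log m(\lambda;A),
\]
and omit $A$ when $A=\Theta$. Then $\hl$ minimizes $L(\lambda)$, and $D_n(\lambda)=E_0L(\lambda)$. We assume that $D_n^*<\infty$. Since $E_0m(\lambda)\le1$, the negative part of $L(\lambda)$ satisfies
\begin{equation}\label{negpart}
E_0L(\lambda)_-\le1,\qquad E_0L(\lambda)_-^2\le1 .
\end{equation}
We consider the following models, in which $P_0$ need not be one of the $P_\theta^n$.
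\begin{itemize}
\item (G) $P^n_\theta=N(\mu_\theta,I_d)$ and $P_0=N(\mu_0,I_d)$, for any dimension $d$ and any map $\theta\mapsto\mu_\theta$.
\item (I) $p_\theta^n(\x)=\prod_{i=1}^np_{\theta,i}(x_i)$ and $p_0^n(\x)=\prod_{i=1}^np_{0,i}(x_i)$, on arbitrary sample spaces.
\item (I$_\kappa$) Model (I), with $p_{\theta,i}\ge\kappa\,p_{0,i}$ for all $\theta$ and $i$, where $0<\kappa\le1$.
\end{itemize}
No upper bound on the likelihood ratios is assumed.

\section{Asymptotic behaviour of the MMLE and of the associated posterior distributions}\label{sec:main}

In model (I), choose a set $\Theta_n\subset\Theta$ and a number $\kappa=\kappa_n\in(0,1]$, and put
\[
v=\frac{16}{\kappa},\qquad
\delta_n=\sum_{i=1}^n\ \sup_{\theta\in\Theta_n}E_0\Big(\log\frac{\kappa\,p_{0,i}}{p_{\theta,i}}(x_i)\Big)_+ .
\]
In model (I$_\kappa$) we take $\Theta_n=\Theta$, so that $\delta_n=0$. In model (G) we put $\Theta_n=\Theta$, $\delta_n=0$ and $v=1$.

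Let $s_n\to\infty$ be any sequence with $D_n^*=O(s_n)$. We use two conditions.
\begin{itemize}
\item (R1) [rounding] There are a map $\rho:\Lambda_n\to\Lambda_n$ with at most $N_n$ values and a random variable $\xi\ge0$ with $E_0e^\xi\le2$ such that
\[
e^{-\xi}m(\rho(\lambda))\le m(\lambda)\le e^{\xi}m(\rho(\lambda))\qquad\text{for all }\lambda\in\Lambda_n .
\]
We call $\tl=\rho(\hl)$ the rounded MMLE.
\item (R2) [remainder] $\delta_n=o(s_n)$ and $\log\Pi(\Theta_n|\x,\tl)=o_P(s_n)$.
\end{itemize}

If $\Lambda_n$ is finite, (R1) holds with $N_n=|\Lambda_n|$ and $\tl=\hl$. In general it takes the place of the change of measure condition of \cite{RS,DRRS}, although it is not formally implied by it. In Section \ref{sec:appl} it holds with $N_n$ polynomial in $n$. Condition (R2) is void in models (G) and (I$_\kappa$). In model (I) it only asks that the posterior mass of $\Theta_n$ is not exponentially small.

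\subsection{Oracle behaviour of the MMLE}

\begin{thm}\label{thm:main}
In model (G) or (I), assume (R1), (R2) and $v\log(2N_n)=o(s_n)$. Then
\[
D_n(\hl)=D_n^*+o_P(s_n)\qquad\text{and}\qquad L(\hl)=D_n^*+o_P(s_n).
\]
In particular, if the assumptions hold with $s_n=D_n^*$, then \eqref{goal} holds.
\end{thm}

\begin{rem}\label{rem:KL}
For i.i.d.\ data, (R2) is weaker than contraction in the usual Kullback--Leibler sense. Suppose that $\log(2N_n)=o(s_n)$. Take $\kappa^2=\log(2N_n)/s_n$, so that $v\log(2N_n)=o(s_n)$, and let
\[
\Theta_n=\{\theta:\ E_0\log^2(p_{0,1}/p_{\theta,1})\le M_n^2s_n/n\}.
\]
The inequality $(y-c)_+\le y^2/(4c)$ gives $\delta_n\le M_n^2s_n/(4\log(1/\kappa))$. This is $o(s_n)$ if $M_n\to\infty$ slowly enough.
\end{rem}

When (R2) is void we have a finite sample statement. In the rest of the paper we write, for $t>0$,
\[
T=t+\log(2N_n).
\]

\begin{thm}\label{thm:oracle}
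In model (G) or (I$_\kappa$), assume (R1). For every $n$ and $t>0$, with probability at least $1-2e^{-t}$,
\[
\sqrt{D_n(\hl)}\le\sqrt{D_n^*}+5\sqrt{vT}.
\]
\end{thm}

Both theorems follow from the next inequality, in which the measure $\Pi$ is arbitrary.

\begin{thm}\label{thm:conc}
In model (G) or (I$_\kappa$), let $\Pi$ be a measure with $0<\Pi(\Theta)\le1$. Put $m=\int(p_\theta^n/p_0^n)\,d\Pi$ and $D=-E_0\log m$. Then $0\le D<\infty$, and for all $a\le1$ with $1+(v-1)a>0$,
\begin{equation}\label{mgf}
\log E_0m^a\le-\frac{a(1-a)}{1+(v-1)a}\,D .
\end{equation}
Consequently $\mathrm{Var}_0(\log m)\le2vD$, and for either sign and all $t>0$,
\begin{equation}\label{tails}
P_0\big(\pm(\log m+D)>2\sqrt{vDt}+vt\big)\le e^{-t}.
\end{equation}
\end{thm}

In model (G), \eqref{mgf} is an equality when $\Pi$ is a unit point mass. For $a=1/2$ it bounds $D$ by $v+1$ times the R\'enyi divergence of order $1/2$. The dimension-free comparisons of \cite{LM} allow both measures to be Gaussian mixtures, but their constants grow with the radius of the support. Here one of the two measures is not a mixture, and the support is unrestricted.

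We now compare Theorem \ref{thm:main} with \eqref{RSset}, and show that the remainder in Theorem \ref{thm:oracle} has the right order.

\begin{proposition}\label{prop:comp}
\begin{enumerate}
\item[(i)] Under the assumptions of \cite[Theorem 2.1]{RS}, let $s_n=n\eps_{n,0}^2$. Then $D_n^*=O(s_n)$ and $\inf_{\lambda\in\Lambda_n\setminus\Lambda_0}D_n(\lambda)/s_n\to\infty$. Hence the conclusion of Theorem \ref{thm:main} implies \eqref{RSset}.
\item[(ii)] In model (G) there is a family of two Gaussian priors for which \eqref{goal} holds, while $\eps_n(\hl)/\eps_{n,0}\gtrsim n^{3/40}$ with probability tending to one.
\item[(iii)] For all sequences $N_n\to\infty$ and $D_n^*\ge0$ there is a family of $N_n$ priors in model (G), with oracle value $D_n^*$, such that $\sqrt{D_n(\hl)}=\sqrt{D_n^*}+\frac12\sqrt{\log N_n}$ with probability tending to one.
\end{enumerate}
\end{proposition}

\begin{rem}\label{rem:nec}
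Condition (R2) cannot be dropped in model (I). Let the observations be uniform on $[0,1]$, and consider two point mass priors: one at the uniform density on $[1/n,1]$, and one at a fixed non-uniform density bounded away from zero. The first has $D_n=\infty$, yet it is selected with probability tending to $e^{-1}$.

Nor does \eqref{goal} extend to arbitrary dependent data. Suppose we observe a fair coin $U$ and $Y\sim N(\mu(U),1)$, with true mean $\mu=0$. Take two point mass priors for which the two values of $\mu(U)^2/2$ are $(s_n,4s_n)$ and $(2s_n,2s_n)$. Their divergences are $5s_n/2$ and $2s_n$, and each is selected with probability tending to $1/2$.
\end{rem}

\subsection{The empirical and hierarchical Bayes posteriors}

Theorem \ref{thm:conc} also applies to the restriction of a prior to a set. It follows that, on the exponential scale, the EB posterior behaves as if its hyper-parameter had been fixed in advance.

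\begin{thm}\label{thm:post}
In model (G) or (I$_\kappa$), assume (R1). For $\lambda\in\rho(\Lambda_n)$ let $A_\lambda\subset\Theta$ have positive mass under $\Pi(\cdot|\lambda)$, and put $I_n(\lambda)=-E_0\log\Pi(A_\lambda|\x,\lambda)$. With probability at least $1-2e^{-t}$, for all $\lambda\in\rho(\Lambda_n)$,
\[
\big|\log\Pi(A_\lambda|\x,\lambda)+I_n(\lambda)\big|\le4\sqrt{vT\{D_n(\lambda)+I_n(\lambda)\}}+2vT .
\]
If moreover $v\log(2N_n)=o(s_n)$, then
\[
-\log\Pi(A_{\tl}|\x,\tl)=(1+o_P(1))\,I_n(\tl)+o_P(s_n).
\]
\end{thm}

For instance, let $c>0$, and suppose that $\Pi(A|\x,\lambda)\le e^{-cs_n}$ with probability at least $1/2$, separately for each $\lambda$ with $D_n(\lambda)\le D_n^*+cs_n$. Then $I_n(\lambda)\ge cs_n/2$ for these $\lambda$, so $\Pi(A|\x,\tl)\le e^{-cs_n/3}$ with probability tending to one. Taking for $A$ the complement of a ball, or a small ball, transfers upper and lower bounds on contraction rates from fixed priors to the EB posterior.

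Next let $H$ be a hyper-prior on $\Lambda_n$, with posterior $H(\cdot|\x)$. Let $D_{n,H}$ be the divergence \eqref{defD} for the hierarchical prior $\int\Pi(\cdot|\lambda)\,dH(\lambda)$.

\begin{thm}\label{thm:HB}
In model (G) or (I$_\kappa$), assume (R1). With probability at least $1-2e^{-t}$,
\[
H\big(\lambda:\ \sqrt{D_n(\lambda)}>\sqrt{D_{n,H}}+5\sqrt{vT}\ \big|\ \x\big)\le e^{-t}.
\]
Moreover $D_{n,H}\le D_n^*+r-\log H(D_n\le D_n^*+r)$ for all $r>0$.
\end{thm}

Suppose that $v\log(2N_n)=o(s_n)$ and that $\log H(D_n\le D_n^*+\eta s_n)=o(s_n)$ for every $\eta>0$. Then the posterior of $\lambda$ concentrates on the same sets $\{D_n\le D_n^*+\eta s_n\}$ as the MMLE.

\section{Application to sequence priors and histograms}\label{sec:appl}

Throughout this section $D_n^*=O(s_n)$ and $\log n=o(s_n)$, which corresponds to the floor on $\eps_{n,0}$ in \cite{RS}. Let $b>0$ be any constant. We consider two types of priors on sequences.
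\begin{itemize}
\item Sieve priors: $\lambda=k\le n$, and $\Pi(\cdot|k)$ is any law on the first $k$ coordinates.
\item Scale and regularity priors: $\lambda=(\tau,\alpha)\in\Lambda_n\subset[n^{-b},n^b]\times[0,n^b]$, and
\begin{equation}\label{series}
\theta_j=\sigma_j(\lambda)\zeta_j,\qquad\sigma_j(\lambda)=\tau j^{-\alpha-1/2},\qquad j\le n,
\end{equation}
where the law of $\zeta\in\RR^n$ does not depend on $\lambda$.
\end{itemize}
The remaining coordinates are zero. The priors (T1)--(T3) of \cite{RS} are of these types, with independent coordinates. In (T2) and (T3), $\zeta$ is Gaussian and only one of $\tau,\alpha$ is estimated.

\subsection{Application to the nonparametric regression model}

Let $P_\theta^n=N(\Psi\theta,I_n)$, where the $n\times n$ design matrix and the true mean satisfy $\|\Psi\|,\|\Psi^{-1}\|,\|\mu_0\|\le n^b$. This covers the Fourier design, the truncated white noise model and its mildly ill-posed versions.

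\begin{proposition}\label{prop:reg}
Consider sieve priors, or priors \eqref{series} with any law of $\zeta$ such that $P(\|\zeta\|_2\le n^b)\ge1/2$. Then (R1) holds with $\log N_n\lesssim\log n$, and all the theorems of Section \ref{sec:main} apply. In particular
\[
D_n(\hl)=D_n^*+O_P\big(\sqrt{D_n^*\log n}+\log n\big).
\]
\end{proposition}

The coordinates of $\zeta$ may be dependent and need not have moments. Since the leading constant is one, a deterministic computation of $D_n$ can identify the MMLE itself. We illustrate this with the non-conjugate Laplace priors, whose rates were studied in \cite{AS}. Let $\zeta_j$ be i.i.d.\ with density $e^{-|z|}/2$. Let $q_\sigma$ be the density of $\sigma\zeta_1+Z$, with $Z$ an independent standard normal variable, and put
\[
k(\mu,\sigma)=\KL(N(\mu,1),q_\sigma),\qquad c_\alpha=\int_0^\infty k(0,y^{-\alpha-1/2})\,dy .
\]

\begin{proposition}\label{prop:lap}
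Let $\Psi=\sqrt n\,I_n$ and $\mu_0=\sqrt n(\theta_{0,j})_{j\le n}$. Fix $\alpha>0$ and let $\tau$ range over $[1/n,n]$. If $S=\sum_jj^{\alpha+1/2}|\theta_{0,j}|\in(0,\infty)$, then in probability
\[
n^{\frac1{2\alpha+3}}\,\hat\tau_n\to\Big(\frac{(2\alpha+1)S}{2c_\alpha}\Big)^{\frac{2\alpha+1}{2\alpha+3}} .
\]
\end{proposition}

\subsection{Application to density estimation}

Let the observations be i.i.d.\ with density $f_0$ on $[0,1]$. In the two examples below the likelihood ratios are not bounded from below, so (R2) has to be verified.

\subsubsection{Log-linear model}
Let $f_\theta=\exp(\sum_j\theta_j\varphi_j-c(\theta))$, where $1,\varphi_1,\varphi_2,\dots$ are orthonormal and $|\varphi_j|\le B$. Assume that $f_0=f_{\theta_0}$ with $\|\theta_0\|_1<\infty$, and put $J=\lfloor\sqrt n/\log n\rfloor$.

\begin{proposition}\label{prop:loglin}
Consider sieve priors with $k\le J$, or priors \eqref{series} with $\zeta\sim N(0,I_n)$, $\alpha\ge\alpha_0$ for a fixed $\alpha_0>1/2$, and $\tau\le n^{-1/4}J^\alpha$. If $s_n=o(\sqrt n)$, then the conclusions of Theorem \ref{thm:main} hold.
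\end{proposition}

The condition $s_n=o(\sqrt n)$ corresponds to the smoothness $\beta>1/2$ assumed in \cite{RS}. The range of $k$ is larger than theirs. The upper limit for $\tau$ is smaller by a logarithmic factor, and $\alpha$ is not allowed to approach $1/2$.

\subsubsection{Random histograms}
Let $f_\theta=k\theta_j$ on the $j$th of $k$ equal bins, and let $\theta$ have a Dirichlet prior with parameters $(\alpha_k,\dots,\alpha_k)$, where $\sup_k\alpha_k<\infty$.

\begin{proposition}\label{prop:hist}
If $0<c_0\le f_0\le C_0$ and $\Lambda_n=\{1,\dots,k_n\}$ with $k_n=o(n/\log n)$, then the conclusions of Theorem \ref{thm:main} hold.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:conc}}

Jensen's inequality gives $D\ge0$. We prove \eqref{mgf} in each model, and then deduce \eqref{tails}.

\medskip\noindent\emph{Model (G).}
We use \cite[Theorem 1]{WKChen}: if $Z$ is standard normal in $\RR^d$, and $F$ is convex with $Ee^{aF(Z)}<\infty$ for all $a>0$, then
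\[
\Phi(a)=a^{-1}\log Ee^{aF(Z)},\qquad\Phi(0)=EF(Z),
\]
is convex on $\RR$.

Suppose first that $\mu_\theta$ is bounded on a set carrying $\Pi$. Then
\[
F(z)=\log\int\exp\big(\langle\mu_\theta-\mu_0,z\rangle-\tfrac12\|\mu_\theta-\mu_0\|^2\big)\,d\Pi(\theta)
\]
is convex and Lipschitz, and $\log m=F(\x-\mu_0)$. So $D<\infty$, $\Phi(0)=-D$ and $\Phi(1)\le0$. By convexity $\Phi(a)\le-(1-a)D$ for $0\le a\le1$, and $\Phi(a)\ge-(1-a)D$ for $a<0$. Multiplying by $a$ gives \eqref{mgf} with $v=1$. For general $\Pi$, restrict it to $\{\|\mu_\theta\|\le R\}$ and let $R\to\infty$, using monotone convergence on both sides.

\medskip\noindent\emph{Model (I$_\kappa$).}
Write $P_0=\bigotimes_iP_i$ and $x=(x_1,\dots,x_n)$. The ratio $p_{\theta,i}/p_{0,i}$ has $P_i$-mean in $[\kappa,1]$. Dividing it by its mean, and absorbing the means into $\Pi$, we may assume that
\[
m(x)=\int\prod_{i=1}^nr_{\theta,i}(x_i)\,d\Pi(\theta),\qquad r_{\theta,i}\ge\kappa,\qquad\int r_{\theta,i}\,dP_i=1 .
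\]
We have $m\ge\kappa^n\Pi(\Theta)$ and $E_0m\le1$. Hence $D<\infty$, and $\psi(a)=\log E_0m^a$ is analytic on $(-\infty,1)$. The following lemma is the key step.

\begin{Lemma}\label{lem:key}
Let $a\in[-1,1)\setminus\{0\}$ and $dQ=e^{-\psi(a)}m^a\,dP_0$. Then
\[
\frac{\kappa}{16}\Big(\frac{1-a}{a}\Big)^2\KL(Q,P_0)\le\KL(Q,P_0)-E_Q\log m .
\]
\end{Lemma}

\begin{proof}
We modify all the factors $r_{\theta,i}$ by the same Markov kernels, which depend on the preceding observations, and we bound the resulting gain in $E_Q\log m$ from above and from below.

\smallskip\noindent\emph{Step 1: the perturbed mixture.}
Let
\[
g_i(x_i)=\frac{E_0[m^a\,|\,x_1,\dots,x_i]}{E_0[m^a\,|\,x_1,\dots,x_{i-1}]}
\]
be the conditional density of $x_i$ under $Q$ with respect to $P_i$. Its dependence on $x_1,\dots,x_{i-1}$ is suppressed in the notation. We choose a version that is positive and finite everywhere. Define
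\[
\omega_i(y,z)=\frac{1-a}{a}\log\frac{g_i(z)}{g_i(y)},\qquad
h_i(y,z)=\frac\kappa4\big(1-e^{-\omega_i(y,z)}\big)_+\in[0,\kappa/4],
\]
and
\[
\tilde r_{\theta,i}(y)=r_{\theta,i}(y)\Big(1-\int h_i(z,y)\,dP_i(z)\Big)+\int h_i(y,z)\,r_{\theta,i}(z)\,dP_i(z).
\]
By Fubini's theorem $\tilde r_{\theta,i}$ is a probability density with respect to $P_i$, for every value of $x_1,\dots,x_{i-1}$. Put $\tilde m(x)=\int\prod_i\tilde r_{\theta,i}(x_i)\,d\Pi(\theta)$. Integrating out $x_n,\dots,x_1$ in this order gives $E_0\tilde m=\Pi(\Theta)\le1$. By Jensen's inequality $E_Q\log\{\tilde m\,(dQ/dP_0)^{-1}\}\le0$, that is,
\begin{equation}\label{upper}
E_Q\log(\tilde m/m)\le\KL(Q,P_0)-E_Q\log m .
\end{equation}
Let $\Pi_x$ be the posterior, $d\Pi_x(\theta)=m(x)^{-1}\prod_ir_{\theta,i}(x_i)\,d\Pi(\theta)$. Jensen's inequality under $\Pi_x$ gives
\begin{equation}\label{lower}
\log\frac{\tilde m}{m}(x)\ge\sum_{i=1}^nW_i,\qquad W_i=\int\log\frac{\tilde r_{\theta,i}}{r_{\theta,i}}(x_i)\,d\Pi_x(\theta)\ge\log\frac34 .
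\end{equation}

\smallskip\noindent\emph{Step 2: elimination of the posterior.}
Fix $i$, and drop the indices from $r,\tilde r,g,\omega,h$. We have $\tilde r(y)/r(y)=1-A+B$, where
\[
A=\int h(z,y)\,dP_i(z)\in[0,\tfrac14],\qquad B=\int h(y,z)\frac{r(z)}{r(y)}\,dP_i(z)\in[0,\tfrac14].
\]
Apply the Cauchy--Schwarz inequality under the probability measures $P_i$ and $r\,dP_i$, and use $r(y)\ge\kappa$. This yields
\[
A^2\le\int h(z,y)^2\,dP_i(z),\qquad B^2\le\frac1\kappa\int h(y,z)^2\frac{r(z)}{r(y)}\,dP_i(z).
\]
Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we have $\log(1-A+B)\ge B-B^2-A-A^2$. We thus obtain a lower bound that is affine in $r(z)/r(y)$. If $x^{i,z}$ denotes $x$ with $x_i$ replaced by $z$, the posterior mean of $r_{\theta,i}(z)/r_{\theta,i}(x_i)$ is exactly $m(x^{i,z})/m(x)$. Therefore
\begin{equation}\label{Wi}
W_i\ge\int\Big(h-\frac{h^2}{\kappa}\Big)(x_i,z)\,\frac{m(x^{i,z})}{m(x)}\,dP_i(z)-\int(h+h^2)(z,x_i)\,dP_i(z).
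\end{equation}

\smallskip\noindent\emph{Step 3: integration of the later observations.}
As $P_0$ is a product measure, for almost every $(x_1,\dots,x_i,z)$,
\[
E_Q\Big[\Big(\frac{m(x^{i,z})}{m(x)}\Big)^a\,\Big|\,x_1,\dots,x_i\Big]
=\frac{E_0[m(x^{i,z})^a\,|\,x_1,\dots,x_i]}{E_0[m(x)^a\,|\,x_1,\dots,x_i]}=\frac{g(z)}{g(x_i)} .
\]
The function $u\mapsto u^{1/a}$ is convex on $(0,\infty)$, both for $0<a<1$ and for $a<0$. Hence
\[
E_Q\Big[\frac{m(x^{i,z})}{m(x)}\,\Big|\,x_1,\dots,x_i\Big]\ge\Big(\frac{g(z)}{g(x_i)}\Big)^{1/a}=e^{\omega(x_i,z)}\frac{g(z)}{g(x_i)} .
\]
We insert this in \eqref{Wi}, which is allowed since $h-h^2/\kappa\ge0$. We then integrate $x_i$ against $g\,dP_i$, and exchange the two variables in the last term. This gives
\[
E_Q[W_i\,|\,x_1,\dots,x_{i-1}]\ge\iint g(z)\Big[\Big(h-\frac{h^2}\kappa\Big)e^{\omega}-h-h^2\Big](y,z)\,dP_i(y)\,dP_i(z).
\]
The bracket vanishes when $\omega\le0$. When $\omega>0$ it is at least
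\[
h(e^\omega-1)-\frac2\kappa h^2e^\omega=\frac\kappa8e^\omega(1-e^{-\omega})^2=\frac\kappa2\sinh^2\frac\omega2 .
\]

\smallskip\noindent\emph{Step 4: comparison with the entropy.}
Put $\beta=(1-a)/|a|$ and $u=|\log g(z)-\log g(y)|$, so that $\omega=\beta u$ on $\{\omega>0\}$. On this set we claim that
\begin{equation}\label{sinh}
g(z)\sinh^2(\beta u/2)\ge\frac{\beta^2}{8}\,u\,|g(z)-g(y)| .
\end{equation}
If $a>0$, then $|g(z)-g(y)|=g(z)(1-e^{-u})\le g(z)u$ and $\sinh^2(\beta u/2)\ge\beta^2u^2/4$. If $-1\le a<0$, then $|g(z)-g(y)|=g(z)(e^u-1)\le2g(z)\sinh u$. In this case $\beta\ge2$, so that
\[
\sinh^2(\beta u/2)\ge(\beta^2/4)\sinh^2u\ge(\beta^2/4)\,u\sinh u .
\]
This proves \eqref{sinh} in both cases. The right side of \eqref{sinh} is symmetric in $(y,z)$, while $\omega$ is antisymmetric. Consequently
\begin{align*}
E_Q[W_i\,|\,x_1,\dots,x_{i-1}]
&\ge\frac{\kappa\beta^2}{32}\iint\big(g(z)-g(y)\big)\log\frac{g(z)}{g(y)}\,dP_i(y)\,dP_i(z)\\
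&=\frac{\kappa\beta^2}{16}\iint\Big(g(z)\log\frac{g(z)}{g(y)}-g(z)+g(y)\Big)dP_i(y)\,dP_i(z)\\
&\ge\frac{\kappa\beta^2}{16}\int g\log g\,dP_i .
\end{align*}
The equality follows by symmetrizing a non-negative integrand. The last step is Jensen's inequality in $y$, as the integrand is convex in $g(y)$ and $\int g\,dP_i=1$. By the chain rule, $\sum_iE_Q\int g_i\log g_i\,dP_i=\KL(Q,P_0)$. Together with \eqref{upper} and \eqref{lower}, this proves the lemma.
\end{proof}

We now integrate this inequality, as in Herbst's argument \cite{BLM}. Let $\Phi(a)=\psi(a)/a$, with $\Phi(0)=-D$. Then $E_Q\log m=\Phi+a\Phi'$ and $\KL(Q,P_0)=a^2\Phi'$. With $v=16/\kappa$, Lemma \ref{lem:key} reads
\[
(1-a)\{1+(v-1)a\}\Phi'(a)+v\Phi(a)\le0 .
\]
The left side is $(1-a)^2$ times the derivative of $\Phi(a)\{1+(v-1)a\}/(1-a)$. This function is therefore non-increasing on $[-1,1)$, and it equals $-D$ at $a=0$. This gives \eqref{mgf} for $-1/(v-1)<a<1$. The case $a=1$ is the inequality $E_0m\le1$.

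\medskip\noindent\emph{Tail bounds.}
Inequality \eqref{mgf} is equivalent to
\[
\log E_0e^{a(\log m+D)}\le\frac{vDa^2}{1+(v-1)a}.
\]
Letting $a\to0$ gives the variance bound. For $0<a\le1$ the right side is at most $vDa^2$, and Markov's inequality with $a=\min\{1,\sqrt{t/(vD)}\}$ gives the upper tail. For $-1/v<a<0$ it is at most $vDa^2/(1-v|a|)$. This is the sub-gamma bound with variance factor $2vD$ and scale $v$, which gives the lower tail \cite[Section 2.4]{BLM}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first remove the lower bound on the likelihood ratios.

\begin{Lemma}\label{lem:trunc}
In model (G) or (I), suppose that $\delta_n<\infty$ and $\Pi(\Theta_n|\lambda)>0$. Then $D_n(\lambda)<\infty$, and for all $t>0$ and $0<\eta<1$,
\[
P_0\big(L(\lambda;\Theta_n)<(1-\eta)D_n(\lambda)-\delta_n-4vt/\eta\big)\le e^{-t}.
\]
\end{Lemma}

\begin{proof}
In model (G) this follows from \eqref{tails} and
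\begin{equation}\label{amgm}
2\sqrt{vDt}+vt\le\eta D+2vt/\eta .
\end{equation}
In model (I) let $r_{\theta,i}=p_{\theta,i}/p_{0,i}$ and $r'_{\theta,i}=r_{\theta,i}\vee\kappa$. Let $\delta_{n,i}$ be the $i$th term of $\delta_n$. Since $(\kappa-r)_+\le\kappa(\log(\kappa/r))_+$, the mean $c_{\theta,i}$ of $r'_{\theta,i}$ is at most $\min(2,1+\delta_{n,i})$ for $\theta\in\Theta_n$. Hence
\[
m'=e^{-\delta_n}\int_{\Theta_n}\prod_ir'_{\theta,i}(x_i)\,d\Pi(\theta|\lambda)
\]
is a mixture of products of the likelihood ratios $r'_{\theta,i}/c_{\theta,i}\ge\kappa/2$, with a mixing measure of mass in $(0,1]$. Theorem \ref{thm:conc} applies to $m'$ with $2v$ in place of $v$. As $L(\lambda;\Theta_n)\ge-\log m'-\delta_n$, by \eqref{tails} and \eqref{amgm} it suffices to prove that $D_n(\lambda)\le-E_0\log m'$.

We replace the factors one at a time, in Lindeberg's manner. Let
\[
m_i=\int_{\Theta_n}\prod_{j\le i}r'_{\theta,j}(x_j)\prod_{j>i}r_{\theta,j}(x_j)\,d\Pi(\theta|\lambda),
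\]
so that $m_0=m(\lambda;\Theta_n)$ and $m_n=e^{\delta_n}m'$. Suppose that $0<m_i<\infty$ almost surely, as is the case for $i=n$. Omit the $i$th factor in this integral and normalize. This defines a probability measure $\nu$ on $\Theta_n$ which is independent of $x_i$. With $r=r_{\theta,i}(x_i)$,
\[
\frac{m_{i-1}}{m_i}=\frac{\int(r\wedge\kappa)\,d\nu+\int(r-\kappa)_+\,d\nu}{\kappa+\int(r-\kappa)_+\,d\nu}
\ge\int\frac{r\wedge\kappa}{\kappa}\,d\nu\ge\exp\Big\{-\int\Big(\log\frac\kappa r\Big)_+d\nu\Big\}.
\]
Integrating $x_i$ first gives $E_0\log(m_i/m_{i-1})\le\delta_{n,i}$. In particular $m_{i-1}>0$ almost surely, so the argument can be iterated. Summing over $i$, we obtain
\[
D_n(\lambda)\le-E_0\log m_0\le\delta_n-E_0\log m_n=-E_0\log m' .\qedhere
\]
\end{proof}

Choose $t=t_n\to\infty$ so slowly that $vT=o(s_n)$, and let $\eta=\sqrt{vT/s_n}\to0$. Apply Lemma \ref{lem:trunc}, with $T$ in place of $t$, to all $\lambda\in\rho(\Lambda_n)$ with $\Pi(\Theta_n|\lambda)>0$. By (R2), $\tl$ is such a point with probability tending to one. A union bound gives
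\[
L(\tl;\Theta_n)\ge(1-\eta)D_n(\tl)-o(s_n)
\]
with probability tending to one. Now $L(\tl)=L(\tl;\Theta_n)+\log\Pi(\Theta_n|\x,\tl)$. By (R1), rounding changes $L$ by at most $\xi$, and $D_n$ by at most $E_0\xi\le\log2$. Therefore
\begin{equation}\label{low}
L(\hl)\ge(1-\eta)D_n(\hl)-o_P(s_n)\ge D_n^*-o_P(s_n).
\end{equation}

For the reverse inequality, take $\lambda^*$ with $D_n(\lambda^*)\le D_n^*+1$, and let $Y_n=(L(\lambda^*)-D_n^*)/s_n$. Since $L(\lambda^*)\ge L(\hl)$, \eqref{low} shows that $(Y_n)_-\to0$ in probability. By \eqref{negpart} and $D_n^*=O(s_n)$, the sequence $(Y_n)_-$ is bounded in $L_2$, so $E_0(Y_n)_-\to0$. As $E_0Y_n\le1/s_n$, it follows that $E_0|Y_n|\to0$. Hence
\[
L(\hl)\le L(\lambda^*)=D_n^*+o_P(s_n).
\]
Combined with \eqref{low}, this proves both assertions. \qed

\subsection{Proofs of Theorems \ref{thm:oracle} and \ref{thm:HB}}

Let $\bar\Pi$ be any prior, with minus log marginal likelihood ratio $\bar L$, and let $\bar D=E_0\bar L$. Put $w=\sqrt{vT}$, so that $\log2\le T\le w^2$. By \eqref{tails} and (R1), outside an event of probability at most $(N_n+3)e^{-T}\le2e^{-t}$, we have
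\[
\xi\le T,\qquad\bar L\le(\sqrt{\bar D}+w)^2,\qquad
L(\lambda)\ge(\sqrt{D_n(\lambda)}-w)^2-2w^2\quad\text{for all }\lambda\in\rho(\Lambda_n).
\]
When these hold, every $\lambda\in\Lambda_n$ with $L(\lambda)\le\bar L+T$ satisfies
\[
\big(\sqrt{D_n(\rho(\lambda))}-w\big)^2\le L(\lambda)+\xi+2w^2\le(\sqrt{\bar D}+w)^2+4w^2 .
\]
So $\sqrt{D_n(\rho(\lambda))}\le\sqrt{\bar D}+4w$. Since $D_n(\lambda)\le D_n(\rho(\lambda))+\log2$, we have shown that
\begin{equation}\label{impl}
L(\lambda)\le\bar L+T\quad\Longrightarrow\quad\sqrt{D_n(\lambda)}\le\sqrt{\bar D}+5w .
\end{equation}

For Theorem \ref{thm:oracle}, take $\bar\Pi=\Pi(\cdot|\lambda^*)$, so that $L(\hl)\le\bar L$. Then let $D_n(\lambda^*)$ decrease to $D_n^*$ in the resulting probability bound.

For Theorem \ref{thm:HB}, take for $\bar\Pi$ the hierarchical prior. Since $dH(\lambda|\x)=e^{\bar L-L(\lambda)}dH(\lambda)$, the set $\{\lambda:L(\lambda)>\bar L+T\}$ has posterior mass at most $e^{-T}$, and \eqref{impl} gives the first assertion. For the second, let $G=\{D_n\le D_n^*+r\}$. Jensen's inequality gives $\bar L\le-\log H(G)+H(G)^{-1}\int_GL\,dH$, and it remains to take expectations. \qed

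\subsection{Proof of Theorem \ref{thm:post}}

We have $-\log\Pi(A_\lambda|\x,\lambda)=L(\lambda;A_\lambda)-L(\lambda)$, and the two terms have means $D_n(\lambda)+I_n(\lambda)$ and $D_n(\lambda)$. Apply \eqref{tails} to both, with both signs and with $T$ in place of $t$. The total error probability is at most $4N_ne^{-T}=2e^{-t}$, which proves the first assertion.

Now choose $t_n$ and $\eta$ as in the proof of Theorem \ref{thm:main}. The bound just proved is at most $\eta\{D_n(\lambda)+I_n(\lambda)\}+6vT/\eta$. Since $D_n(\tl)=O_P(s_n)$ by that theorem, the second assertion follows. \qed

\appendix
\section{Proofs of the Propositions}

\subsection{Proof of Proposition \ref{prop:comp}}

(i) Condition (B1) of \cite{RS} provides a hyper-parameter $\lambda_0$ and a ball $U$ such that $\Pi(U|\lambda_0)\ge e^{-Cs_n}$ and $\KL(P_0,P^n_\theta)\le Cs_n$ on $U$. Restricting the prior to $U$ and using Jensen's inequality gives $D_n(\lambda_0)\le2Cs_n$.

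Next, the second step of the proof of \cite[Theorem 2.1]{RS} shows that, for some $w_n'\to\infty$,
\[
P_0\Big(\inf_{\lambda\in\Lambda_n\setminus\Lambda_0}L(\lambda)\ge w_n's_n\Big)\to1 .
\]
With \eqref{negpart}, this gives $D_n(\lambda)\ge(1-o(1))w_n's_n-1$, uniformly outside $\Lambda_0$.

(ii) Let $\Theta=\RR^n$ with the Euclidean norm, $\mu_\theta=\sqrt n\,\theta$ and $\theta_0=0$. Under the first prior let $\mu_\theta\sim N(0,n^{-1/4}I_n)$. Under the second let the first $k=\lfloor n^{3/5}\rfloor$ coordinates of $\mu_\theta$ be independent standard normal, and the others zero.

A coordinate with prior variance $\sigma^2$ contributes $\frac12\{\log(1+\sigma^2)-\sigma^2/(1+\sigma^2)\}$ to $D_n$. Thus $D_n(1)\sim\sqrt n/4$ and $D_n(2)\asymp n^{3/5}$. By Theorem \ref{thm:oracle}, $\hl=1$ with probability tending to one.

On the other hand, $P(\chi^2_n\le n/2)\le e^{-cn}$ implies that $n\eps_n(1)^2\ge n^{3/4}/(2K^2)$ for large $n$. Similarly $P(\chi_k^2\le2k)\ge1/2$ implies that $n\eps_n(2)^2\le2k/K^2$, and the lower tail of $\chi^2_k$ shows that $n\eps_n(2)^2\asymp k$. So $\eps_{n,0}=\eps_n(2)$ for a slowly growing floor, and $\eps_n(1)/\eps_{n,0}\gtrsim n^{3/40}$.

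(iii) Write $N=N_n$, $u=\sqrt{D_n^*}$ and $w=\sqrt{\log N}$. Let $d=N$ and $\mu_0=0$. Let the $j$th prior be the point mass at the mean $\sqrt{2D_j}\,e_j$, where $D_1=u^2$ and $D_j=(u+w/2)^2$ for $j\ge2$. Then $L(j)=D_j-\sqrt{2D_j}\,Z_j$, with independent standard normal $Z_j$. With probability tending to one $\max_{j\ge2}Z_j\ge0.9\sqrt2\,w$, and then
\[
\min_{j\ge2}L(j)\le u^2-0.8uw-0.65w^2 .
\]
Since $L(1)=u^2-\sqrt2\,uZ_1$ and $w\to\infty$, we have $\hl\ge2$ with probability tending to one. \qed

\subsection{Proof of Proposition \ref{prop:reg}}

For sieve priors $\Lambda_n$ has at most $n$ points. For priors \eqref{series}, fix $c>0$. Partition $\Lambda_n$ into polynomially many cells such that, for $\lambda,\lambda'$ in the same cell,
\[
|\sigma_j(\lambda')/\sigma_j(\lambda)-1|\le n^{-c},\qquad j\le n .
\]
Let $\rho$ select one point in each cell. Let $\theta,\theta'$ be the sequences \eqref{series} built from the same $\zeta$ with $\lambda,\lambda'$, and let $\ell_n=\log p^n_\theta(\x)$ be the log-likelihood. Jensen's inequality under the posterior of $\zeta$ gives
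\begin{equation}\label{net}
L(\lambda')-L(\lambda)\le E\big[\ell_n(\theta)-\ell_n(\theta')\,\big|\,\x,\lambda\big].
\end{equation}

In the regression model $\|\mu_{\theta'}-\mu_\theta\|\le n^{2b-c}\|\mu_\theta\|$. For $c>2b$ it follows that
\[
\ell_n(\theta)-\ell_n(\theta')\lesssim n^{2b-c}\big(\|\x\|^2+\|\x-\mu_\theta\|^2\big).
\]
The Kullback--Leibler divergence of the posterior from the prior is non-negative, and $\|\mu_\theta\|\le n^{3b}$ has prior probability at least $1/2$. Hence
\[
\tfrac12E\big[\|\x-\mu_\theta\|^2\,\big|\,\x,\lambda\big]\le-\log\int e^{-\|\x-\mu_\theta\|^2/2}\,d\Pi(\theta|\lambda)\le\log2+\tfrac12(\|\x\|+n^{3b})^2 .
\]
By symmetry in $\lambda$ and $\lambda'$, the inequalities in (R1) hold with $\xi=Cn^{2b-c}(\|\x-\mu_0\|^2+n^{6b})$. As $\|\x-\mu_0\|^2\sim\chi_n^2$, we have $E_0e^\xi\le2$ for $c$ large enough. The last assertion follows from Theorem \ref{thm:oracle}. \qed

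\subsection{Proof of Proposition \ref{prop:lap}}

Put $s_n=n^{1/(2\alpha+3)}$, $\tau=u/s_n$ and $M=u^{2/(2\alpha+1)}s_n$. By independence,
\[
D_n(\tau)=\sum_{j\le n}k(\mu_j,\gamma_j),\qquad\mu_j=\sqrt n\,\theta_{0,j},\qquad\gamma_j=\sqrt n\,\tau j^{-\alpha-1/2}=(M/j)^{\alpha+1/2}.
\]
The density $q_\sigma(y)=(2\sigma)^{-1}Ee^{-|y-Z|/\sigma}$ is even and log-concave, and $\log q_\sigma$ is $1/\sigma$-Lipschitz. For $\sigma\ge1$ we also have $-\log q_\sigma(y)=\log(2\sigma)+|y|/\sigma+O(1/\sigma)$, uniformly in $y$. Therefore $k(\mu,\sigma)-k(0,\sigma)$ lies in $[0,|\mu|/\sigma]$, and it equals $|\mu|/\sigma+O(1/\sigma)$ for $\sigma\ge1$. By dominated convergence, locally uniformly in $u\in(0,\infty)$,
\[
\tau\sum_{j\le n}\{k(\mu_j,\gamma_j)-k(0,\gamma_j)\}\to S .
\]

The function $k(0,\cdot)$ is continuous and positive on $(0,\infty)$. It is at most $\sigma^2$, by convexity of the divergence, and equals $\log\sigma+O(1)$ for $\sigma\ge1$. So $0<c_\alpha<\infty$, and the Riemann sums $M^{-1}\sum_{j\le n}k(0,\gamma_j)$ converge to $c_\alpha$. We conclude that, locally uniformly in $u$,
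\[
D_n(u/s_n)/s_n\to S/u+c_\alpha u^{2/(2\alpha+1)} .
\]
The unique minimizer of the limit is the constant in the proposition.

It remains to exclude very large and very small $u$. For large $u$, use $D_n(\tau)\ge(\lfloor M\rfloor\wedge n)\inf_{\sigma\ge1}k(0,\sigma)$. For small $u$, the variational formula for the divergence, with the test function $|y|/(2(\sigma\vee1))$, gives $k(\mu,\sigma)\ge|\mu|/(2(\sigma\vee1))-C$. Applied to one coordinate with $\theta_{0,j}\ne0$, this yields $D_n(\tau)\ge c\min(s_n/u,\sqrt n)-C$. Thus, for large $n$, $D_n/s_n$ exceeds any given constant when $u$ is outside a suitable compact set. The result follows from Proposition \ref{prop:reg}. \qed

\subsection{Proof of Proposition \ref{prop:loglin}}

Condition (R1) needs proof only for the Gaussian priors. We have $|\ell_n(\theta)-\ell_n(\theta')|\le2Bn\|\theta-\theta'\|_1$ and $\ell_n(0)=0$. So the right side of \eqref{net} is at most $2Bn^{1-c}E[\|\theta\|_1|\x,\lambda]$. By Jensen's inequality,
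\[
E[\|\theta\|_1|\x,\lambda]\le\log E[e^{\|\theta\|_1}|\x,\lambda]\le\log E[e^{(2Bn+1)\|\theta\|_1}|\lambda]+2BnE[\|\theta\|_1|\lambda].
\]
The right side is bounded by a fixed power of $n$. Hence (R1) holds with $\xi=\log2$ and $N_n$ polynomial in $n$.

For (R2), let $R=\|\theta_0\|_1+2$ and $\Theta_n=\{\|\theta-\theta_0\|_1\le R\}$. With $\kappa=e^{-2BR}$ we have $\delta_n=0$. Let $V=\{\theta\in\RR^n:\sum_{j>J}|\theta_j|\le1\}$. The sieve priors are carried by $V$. For the Gaussian priors and large $n$, the assumptions give
\[
\sum_{j>J}\sigma_j(\lambda)\le\tfrac12,\qquad\sum_{j>J}\sigma_j(\lambda)^2\le n^{-1/2}.
\]
So $\Pi(V^c|\lambda)\le e^{-\sqrt n/8}$ by Gaussian concentration. By Markov's inequality and a union bound, with probability tending to one $m(\lambda;V^c)\le e^{-\sqrt n/10}$ for all $\lambda\in\rho(\Lambda_n)$.

Now let $\theta\in V\setminus\Theta_n$, and put $w=R(\theta-\theta_0)/\|\theta-\theta_0\|_1$. Then $\|w\|_1=R$ and $\sum_{j>J}|w_j|\le R-1$. Thus $\sum_{j\le J}|w_j|\ge1$, and $\|w\|_2^2\ge1/J$. Let $S_j=\sum_i\{\varphi_j(x_i)-E_0\varphi_j\}$. The second derivative of $c(\cdot)$ in the direction $w$ is the variance of $\sum_jw_j\varphi_j$ under the corresponding density, and these densities are bounded away from zero on $\Theta_n$. Hence, for a constant $c_1>0$,
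\[
\ell_n(\theta_0+w)-\ell_n(\theta_0)\le\sum_jw_jS_j-c_1n\|w\|_2^2
\le R\max_{j\le n}|S_j|+\sum_{j>n}|\theta_{0,j}||S_j|-c_1\sqrt n\log n .
\]
The first two terms do not depend on $\theta$. They are $O_P(\sqrt{n\log n})$, by Hoeffding's inequality and $E_0|S_j|\le B\sqrt n$. So with probability tending to one the right side is at most $-\sqrt n$. By concavity of $\ell_n$, we then have $\ell_n(\theta)-\ell_n(\theta_0)\le-\sqrt n$ for all $\theta\in V\setminus\Theta_n$.

We have shown that $m(\tl;\Theta_n^c)\le2e^{-\sqrt n/10}$ with probability tending to one. If $D_n(\lambda^*)\le D_n^*+1$, then \eqref{negpart} and Markov's inequality give $L(\tl)\le L(\lambda^*)+\xi=O_P(s_n)=o_P(\sqrt n)$. Hence $\Pi(\Theta_n|\x,\tl)\to1$ in probability, and (R2) holds. \qed

\subsection{Proof of Proposition \ref{prop:hist}}

Here $N_n\le n$. Let $\Theta_n=\{f_\theta\ge c_0/12\}$ and $\kappa=c_0/(12C_0)$, so that $\delta_n=0$. By Chernoff's inequality and $k_n=o(n/\log n)$, with probability tending to one all the bin counts satisfy $n_j\ge c_0n/(2k)$, simultaneously for all $j\le k\le k_n$. We work on this event.

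Under the posterior, $\theta_j=G_j/\sum_lG_l$, with independent Gamma variables $G_j$ of shape $\alpha_k+n_j$. We have $P(G_j\le n_j/2)\le e^{-n_j/8}$. For large $n$, Chebyshev's inequality gives $P(\sum_lG_l>3n)\le2/n$. If none of these events occurs, then $k\theta_j\ge c_0/12$ for all $j$. Therefore
\[
\max_{k\le k_n}\Pi(\Theta_n^c|\x,k)\le k_ne^{-c_0n/(16k_n)}+2/n\to0,
\]
and (R2) holds. \qed

\end{document}
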